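# Reflected COSEM: Global Convergence and an L-Fold Asymptotic Speed-Up from L Balanced Subsets in Ill-Conditioned Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

COSEM is an incremental EM algorithm for emission tomography that needs no relaxation schedule. Its authors observed that it gains little from additional subsets, and they left its monotonicity open. We change its E-step: the complete data of a subset are computed at a clipped reflection, through the current image, of the image last used for that subset. The projection cost is unchanged, and the reflection coefficient is fixed by the number $L$ of subsets. For maximum likelihood (ML) and for maximum a posteriori (MAP) reconstruction with a quadratic prior, with any subsets in any fixed cyclic order, the algorithm decreases a complete data objective and all its limit points are solutions. The images converge in the ML case and whenever the solution is unique. If the solution is unique and strictly complementary, and the subsets are balanced there, then asymptotically at most $T_{\rm EM}/L+CL$ passes reduce the error by a factor $e$. Here $T_{\rm EM}$ is the corresponding number for EM and $C$ is an absolute constant. The guaranteed speed-up thus grows linearly in $L$ until $L$ is of order $\sqrt{T_{\rm EM}}$. We also settle the monotonicity question: COSEM-ML, and COSEM-MAP with a weak prior, can increase the objective from one pass to the next.

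**Index Terms:** Emission tomography, incremental EM, ordered subsets, over-relaxation, convergence rate, monotonicity.

## I. INTRODUCTION

Ordered subsets are used in emission tomography because one pass through $L$ subsets can do the work of about $L$ EM iterations. OSEM [2] shows this speed-up but does not converge in general. RAMLA [3] and the algorithms of [4] restore convergence with a decreasing relaxation schedule, which the user must tune.

COSEM [1], derived independently for ML in [5], is an incremental EM algorithm [6]. It stores complete data for every subset and descends on a complete data objective, so it needs no schedule. Two issues were left in [1]. First, the speed of COSEM hardly grows with $L$. This was seen again in [7], where COSEM with 252 subsets was clearly slower than OSEM with 21. Second, it was unknown whether every pass decreases the objective.

We show that COSEM can be given the $L$-fold asymptotic speed-up while keeping its descent property and its freedom from a schedule. For any subsets in any fixed cyclic order, the modified algorithm satisfies

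$$T\le \frac{1+L\bar w}{2L}\,T_{\rm EM}+CL .$$

Here $T$ is the asymptotic number of passes per $e$-fold error reduction, and $\bar w$ is the largest share of one subset in a voxel's backprojection at the solution. Balanced subsets have $\bar w=1/L$. The bound assumes that each voxel is seen by a bin with counts, and that the solution is unique and strictly complementary. The solution may have zero voxels, and no background is needed. We also answer the monotonicity question in the negative.

We know of no published deterministic, convergent ordered subsets algorithm for this problem with a proved speed-up proportional to $L$. Enhanced COSEM [8] accelerates early iterations but has no rate guarantee. Incremental optimization transfer [9] extends COSEM to general surrogates, and we borrow its treatment of the prior. For a Euclidean analogue of COSEM, a constant-factor gain over the batch method is proved in [10]. The fast methods of [7], [11], [12] rely on random sampling.

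Our modification is a form of successive over-relaxation (SOR), and our eigenvalue identity is of the Ostrowski–Reich type [13]. Young's theorem on acceleration by SOR [14] requires consistent ordering, which we do not have. We use the separability of the EM surrogate in its place. Over-relaxation under a descent safeguard has been used for batch EM [15] and for the Sinkhorn algorithm [16].

Section II states the problem, and Section III gives the algorithm and the main theorems. Sections IV and V prove descent and convergence. Section VI proves the speed-up, Section VII treats monotonicity, and Section VIII is a discussion.

## II. STATEMENT OF THE PROBLEM

Let $H$ be a nonnegative system matrix with $N$ columns, $g\ge0$ the data, and $D_j=\sum_iH_{ij}$ the sensitivities. We minimize over $f\ge 0$

$$E(f)=\sum_jD_jf_j-\sum_i g_i\log (Hf)_i+\tfrac12f^TRf. \tag{1}$$

The matrix $R$ is symmetric positive semidefinite, and $R=0$ is the ML case. We call a bin *counted* if $g_i>0$. Sums with a factor $g_i$ run over counted bins.

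We assume throughout that each counted bin sees some voxel and that each voxel is seen by some counted bin. In the ML case, any other voxel is zero at the solution and can be removed. The sublevel sets of $E$ are compact, and on them $(Hf)_i$ is bounded away from zero for every counted bin.

The bins are partitioned into subsets $S_1,\dots,S_L$, whose indices are read modulo $L$. Put

$$r^l_j(f)=\sum_{i\in S_l}\frac{g_iH_{ij}}{(Hf)_i},\qquad r_j(f)=\sum_l r^l_j(f).$$

Fix a diagonal matrix $V=\mathrm{diag}(v_j)\succeq R$, with $V=0$ in the ML case. For the neighborhood prior of [1], De Pierro's surrogate [17] has $v_j=2R_{jj}$. One EM iteration sends $f>0$ to the positive solution $f^+$ of

$$v_j(f_j^+)^2+\big(D_j-[(V-R)f]_j\big)f_j^+=f_j\,r_j(f). \tag{2}$$

If $v_j=0$, row $j$ of $R$ vanishes and (2) is the usual ML-EM update.

To measure speed, let $\mathcal T(y)=1/\log(1/y)$. For $0\le y<1$,

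$$\frac1{1-y}-1\le\mathcal T(y)\le\frac1{1-y}-\frac12. \tag{3}$$

The *time constant* of a sequence $x^t\to0$, indexed by sub-iterations, is $\mathcal T(\limsup_t\|x^t\|^{L/t})$. It is measured in passes.

We call the problem *nondegenerate* if its minimizer $\hat f$ is unique and $\partial_jE(\hat f)>0$ whenever $\hat f_j=0$. The Jacobian of (2) at $\hat f$ then has spectral radius $\varrho_{\rm EM}<1$ (Section VI-A). We define

$$T_{\rm EM}=\mathcal T(\varrho_{\rm EM}),\qquad \bar w=\max_{l,j}\frac{r^l_j(\hat f)}{r_j(\hat f)}\in\Big[\frac1L,1\Big].$$

The subsets are *balanced* if $\bar w=1/L$. When $H\hat f=g>0$, this is the subset balance condition of [2].

## III. REFLECTED COSEM ALGORITHM

For a reflection coefficient $0\le\gamma<1$, put

$$\omega=1+\gamma,\qquad \varepsilon=\frac{1-\gamma}{1+\gamma},\qquad \tau=\frac{1-\gamma}4 .$$

Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$. The default coefficient is

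$$\gamma=\frac{L-1}{L+1},\qquad\text{which gives }\varepsilon=\frac1L. \tag{4}$$

**The Reflected COSEM Algorithm**

Choose $f^{\rm init}>0$ and set $\lambda^s=c^s=f^{\rm init}$ for $s=-L,\dots,-1$. For $t=0,1,2,\dots$ perform two steps.

*M-step.* Form

$$B_j^t=\sum_{s=t-L}^{t-1}\lambda_j^s\,r_j^s(\lambda^s),\qquad \bar c^{\,t}=\frac1L\sum_{s=t-L}^{t-1}c^s,$$

and let $f_j^t$ be the positive solution of

$$v_j(f_j^t)^2+\big(D_j-[(V-R)\bar c^{\,t}]_j\big)f_j^t=B_j^t. \tag{5}$$

*Reflected E-step for subset $S_t$.* Set

$$\lambda_j^t=f_j^t\exp\Big(\gamma\big[\log(f_j^t/\lambda_j^{t-L})\big]_\tau\Big),\qquad c^t=f^t+\gamma\,(f^t-c^{t-L}). \tag{6}$$

Only one term of $B^t$ changes per sub-iteration. A sub-iteration therefore needs one projection and one backprojection of one subset, as in COSEM. The algorithm stores two images per subset for ML and three for MAP.

With $\gamma=0$ and $R=0$ this is COSEM-ML, up to a cyclic shift of the subset labels. With $L=1$ and (4) it is EM. For MAP we keep one center $c^s$ of the prior's surrogate per subset, as in [9], whereas COSEM-MAP keeps a single center.

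**Theorem 1.** Let $0\le\gamma<1$. For any subsets and any $f^{\rm init}>0$, the complete data objective (9) below is nonincreasing along the iteration, $E(f^t)\to\min E$, and every limit point of $f^t$ is a minimizer. The sequence $f^t$ converges if $R=0$ or if the minimizer is unique.

**Theorem 2.** Let $0\le\gamma<1$ and let the problem be nondegenerate.

(a) For any subsets and any $f^{\rm init}>0$, the time constant $T$ of $f^t-\hat f$ satisfies

$$T\le\frac{\varepsilon+\bar w}{2}\,T_{\rm EM}+\frac C\varepsilon . \tag{7}$$

The constant $C$ is absolute, and $C=5/2$ suffices if $\hat f>0$. In particular, balanced subsets and the default (4) give $T\le T_{\rm EM}/L+CL$.

(b) Suppose $\hat f>0$. Let $T_{\rm lin}=\mathcal T(\varrho)$, where $\varrho$ is the spectral radius of one pass linearized at $\hat f$. Then $T_{\rm lin}$ obeys (7), and

$$T_{\rm lin}\ge\max\Big\{\frac{\varepsilon+1/L}{2}\,T_{\rm EM}-(3+\log_2NL)\sqrt{T_{\rm EM}+1},\ \ \frac1{2(\varepsilon+\bar w)}-1\Big\}. \tag{8}$$

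Consider balanced subsets and $\hat f>0$, and let $T_{\rm EM}\to\infty$ with $N$, $L$ and $\gamma$ fixed. The speed-up $T_{\rm EM}/T_{\rm lin}$ then tends to $2/(\varepsilon+1/L)$. For COSEM-ML this limit is $2L/(L+1)<2$, consistent with the saturation seen in [1]. For the default (4) it is exactly $L$.

## IV. DESCENT OF THE COMPLETE DATA OBJECTIVE

For $f>0$ and a counted bin $i$, let $p_i(f)$ be the probability vector with entries $H_{ij}f_j/(Hf)_i$. The stored complete data of a bin $i\in S_s$ are $g_ip_i(\lambda^s)$. With KL the Kullback–Leibler divergence, define

$$E^t_{\rm cmp}(f)=E(f)+\sum_{s=t-L}^{t-1}\Big[\sum_{i\in S_s}g_i\,\mathrm{KL}\big(p_i(\lambda^s)\,\|\,p_i(f)\big)+\frac{(f-c^s)^T(V-R)(f-c^s)}{2L}\Big]. \tag{9}$$

For ML this is the complete data objective of [1], up to a constant. Apart from terms free of $f$, it equals

$$\sum_j\Big[\big(D_j-[(V-R)\bar c^{\,t}]_j\big)f_j-B_j^t\log f_j+\tfrac12v_jf_j^2\Big]. \tag{10}$$

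Hence $f^t$ minimizes it. The next lemma shows that the reflected E-step needs no descent test.

**Lemma 1.** Let $p$ be a probability vector. For $a\in\mathbb R^N$, let $p^a$ be the probability vector proportional to $(p_je^{a_j})_j$, and let $\kappa(a)=\mathrm{KL}(p^a\|p)$. Then $\kappa(-\gamma[a]_\tau)\le\gamma\,\kappa(a)$.

*Proof.* The derivative of $\kappa$ at $a$ in a direction $h$ is the covariance of $a$ and $h$ under $p^a$.

Put $b=[a]_\tau$. For $0\le s\le1$, both $(1-s)b_j+sa_j$ and $a_j-b_j$ are nondecreasing functions of $a_j$, so their covariance is nonnegative. Integrating in $s$ gives $\kappa(b)\le\kappa(a)$.

Let $\sigma(s)$ be the variance of $b$ under $p^{sb}$. Its derivative is a third central moment, so $|\sigma'|\le2\tau\sigma$. Therefore

$$\kappa(-\gamma b)=\gamma^2\int_0^1s\,\sigma(-\gamma s)\,ds\le\gamma^2e^{4\tau}\int_0^1s\,\sigma(s)\,ds=\gamma^2e^{1-\gamma}\kappa(b).$$

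Finally, $\gamma e^{1-\gamma}\le1$. ∎

Apply the lemma with $p=p_i(f^t)$ and $a=\log(\lambda^{t-L}/f^t)$. It shows that (6) does not increase any KL term of subset $S_t$. The quadratic term of that subset is multiplied by $\gamma^2$. Thus $E^{t+1}_{\rm cmp}(f^t)\le E^t_{\rm cmp}(f^t)$.

The decrease in the following M-step can be read from (10). When $v_j=0$ we have $B_j^{t+1}=D_jf_j^{t+1}$, and we use $x-y-y\log(x/y)\ge(\sqrt x-\sqrt y)^2$. We obtain

$$E^t_{\rm cmp}(f^t)-E^{t+1}_{\rm cmp}(f^{t+1})\ge\sum_{j:\,v_j=0}D_j\Big(\sqrt{f_j^{t+1}}-\sqrt{f_j^t}\Big)^2+\sum_j\frac{v_j}2\big(f_j^{t+1}-f_j^t\big)^2. \tag{11}$$

## V. CONVERGENCE PROOF

This section completes the proof of Theorem 1.

### A. The stored images approach the current image

Since $E(f^t)\le E^t_{\rm cmp}(f^t)$, the iterates stay in a compact sublevel set of $E$. By (11), $f^{t+1}-f^t\to0$. From

$$c^t-f^t=-\gamma(c^{t-L}-f^{t-L})+\gamma(f^t-f^{t-L})$$

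we get $c^t-f^t\to0$.

Fix a voxel and drop its index. Put $\xi^t=\log(\lambda^t/f^t)$, so that $|\xi^t|\le\tau\le1/4$. For $t\ge L$ and $y=\log(f^t/f^{t-L})$, we have

$$|\xi^t|\le\gamma|\xi^{t-L}|+\min(\tau,|y|),\qquad \big|\sqrt{f^t}-\sqrt{f^{t-L}}\big|\ge\tfrac13\sqrt{f^t}\min(\tau,|y|).$$

Consequently

$$\sqrt{f^t}\,|\xi^t|\le\gamma\sqrt{f^{t-L}}\,|\xi^{t-L}|+4\big|\sqrt{f^t}-\sqrt{f^{t-L}}\big|. \tag{12}$$

Also $|\sqrt{\lambda^t}-\sqrt{f^t}|\le\sqrt{f^t}\,|\xi^t|$. It follows that $\lambda^t-f^t\to0$.

### B. The behavior of a single voxel

The decrease in (11) says little about voxels near zero. The following lemma, proved in the Appendix, handles them.

**Lemma 2.** Let $\alpha_s\ge0$ be $L$-periodic, with sum $\alpha>0$ over a period. Let positive scalar sequences $f^t,\lambda^t$ obey the first equation of (6) and

$$f^t=(1+o(1))\sum_{s=t-L}^{t-1}\alpha_s\lambda^s .$$

(a) If $\alpha>1$, then $f^t\to\infty$.

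(b) If $\alpha<1$, then $f^t$ and $\lambda^t$ tend to zero with time constant at most
$$\tfrac12\big(\varepsilon+\max_s\alpha_s/\alpha\big)\,\mathcal T(\alpha)+C/\varepsilon,$$
where $C$ is absolute.

We also need a summation identity. Let $w_s\ge0$ be $L$-periodic with sum 1 over a period. For a scalar sequence $x$, define

$$\Lambda_t[x]=\sum_{s=t-L}^{t-1}w_s\Big(\omega\sum_{n=t}^{s+L}w_n-\gamma\Big)x^s.$$

Comparing coefficients gives

$$\Lambda_{t+1}[x]-\Lambda_t[x]=w_t\Big(x^t+\gamma x^{t-L}-\omega\sum_{s=t-L}^{t-1}w_sx^s\Big). \tag{13}$$

The coefficients of $\Lambda_t$ add up to

$$m=\frac\omega2\Big(1+\sum_{s=1}^Lw_s^2\Big)-\gamma=\frac\omega2\Big(\varepsilon+\sum_{s=1}^Lw_s^2\Big)>0. \tag{14}$$

### C. Every limit point is a minimizer

Write (5) as $\tilde D_j^tf_j^t=B_j^t$, where

$$\tilde D^t=D+Rf^t+(V-R)(f^t-\bar c^{\,t}).$$

By Section V-A, every limit point $f^*$ satisfies $f_j^*\,\partial_jE(f^*)=0$ for all $j$. So $f^*$ minimizes $E$ among the images that vanish where it does.

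By strict convexity of $-\log$ and of the square, all minimizers on one face of the orthant have the same counted projections $(Hf)_i$ and the same $Rf$. There are finitely many faces. The counted projections of $f^t$ and the vectors $Rf^t$ thus form a bounded sequence with finitely many limit points and vanishing increments. Such a sequence converges.

Hence $r^l_j(\lambda^t)\to\hat r_j^l$ and $\tilde D_j^t\to\tilde D_j\ge0$. Put $\hat r_j=\sum_l\hat r^l_j>0$. Every limit point has $\partial_jE=\tilde D_j-\hat r_j$, and it remains to show that this is nonnegative.

If $\tilde D_j=0$, then $\lambda^s\ge e^{-\tau}f^s$ gives $f_j^t\ge2\min_{t-L\le s<t}f_j^s$ for all large $t$. This contradicts boundedness, so $\tilde D_j>0$.

A limit $\hat r^l_j$ vanishes only when $r^l_j$ vanishes identically. Lemma 2 therefore applies to voxel $j$ with

$$\alpha_s=\hat r_j^s/\tilde D_j. \tag{15}$$

Part (a) and boundedness give $\hat r_j\le\tilde D_j$. Every limit point thus satisfies the Karush–Kuhn–Tucker conditions and is a minimizer. In particular $E(f^t)\to\min E$, and $f^t$ converges if the minimizer is unique.

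### D. Convergence in the ML case

Let $R=0$, and rescale the voxels so that $D_j=1$. We adapt the Csiszár–Tusnády argument [18]. Constants in this subsection may depend on the problem and on $\gamma$.

Let $f^*$ be a limit point. By Lemma 2(b), the voxels with $\hat r_j<1$ tend to zero geometrically. Define $h_t$ as the sum of the following terms, taken over the images $f^s,\lambda^s$ with $|s-t|\le L$:

- their values at the voxels with $\hat r_j<1$;
- all squared Euclidean distances between their entrywise square roots.

By (11) and (12), $\sum_th_t<\infty$.

For each voxel with $\hat r_j=1$, use the weights $w_{sj}=\hat r_j^s$ and the convex function
$$\phi_j(x)=x-f_j^*-f_j^*\log(x/f_j^*),$$
with $\phi_j(x)=x$ if $f_j^*=0$. Suppose that $t$ is large and $f^t$ lies in a sufficiently small fixed ball around $f^*$. Then

$$\phi_j(\lambda_j^t)+\gamma\phi_j(\lambda_j^{t-L})=\omega\phi_j(f_j^t)+O(h_t). \tag{16}$$

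Indeed, if $f_j^*>0$ the clipping is inactive and the logarithms cancel exactly. For the linear part, $|e^{\gamma[d]_\tau}+\gamma e^{-d}-\omega|$ is at most a constant times $(1-e^{-d/2})^2$ for all real $d$.

Put $\Delta^s=r^s(\lambda^s)-\hat r^s$, which tends to zero. With sums over $t-L\le s<t$, the M-step gives $f_j^t-\sum_sw_{sj}\lambda_j^s=\sum_s\Delta^s_j\lambda_j^s$. By convexity,

$$\begin{aligned}\phi_j(f_j^t)-\sum_sw_{sj}\phi_j(\lambda_j^s)&\le\phi_j'(f_j^t)\sum_s\Delta_j^s\lambda_j^s\\&=\sum_s\Delta_j^s(\lambda_j^s-f_j^*)+O\Big(\sqrt{h_t}\sum_s\|\Delta^s\|\Big).\end{aligned} \tag{17}$$

Moreover, for some $c_0>0$,

$$\langle\Delta^s,\lambda^s-f^*\rangle=-\sum_{i\in S_s}g_i\frac{(H\lambda^s-Hf^*)_i^2}{(H\lambda^s)_i(Hf^*)_i}\le-c_0\|\Delta^s\|^2. \tag{18}$$

Suppose $f^t$ stays in the ball for $t_0\le t\le t_1$. Insert (16) and (17) into (13) with $x^s=\phi_j(\lambda_j^s)$, and sum over $t_0\le t<t_1$ and the voxels with $\hat r_j=1$.

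Each term $\Delta_j^s(\lambda_j^s-f_j^*)$ receives total weight $\omega$, except at $2L$ or fewer boundary indices, which contribute $o(1)$. The omitted voxels contribute $O(h_s)$ to (18). The right side of (18) absorbs the error terms of (17), up to $O(\sum_{t\ge t_0}h_t)$. With $m_j$ given by (14), we conclude that

$$\sum_jm_j\phi_j(f_j^{t_1})\le\sum_jm_j\phi_j(f_j^{t_0})+o(1)$$

as $t_0\to\infty$, uniformly in $t_1$.

If $f^t$ did not converge to $f^*$, its vanishing steps would produce arbitrarily late excursions inside the ball, from arbitrarily near $f^*$ to a fixed distance from it. The last inequality excludes these. This proves Theorem 1. ∎

## VI. PROOF OF THE SPEED-UP

### A. Linearization

Let the problem be nondegenerate. Let $\mathcal P$ and $\mathcal Z$ be the sets of positive and zero voxels of $\hat f$. By Theorem 1 and Section V-A, the clipping is eventually inactive on $\mathcal P$. Restrict all matrices to $\mathcal P$ and put

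$$U_l=\mathrm{diag}\Big(\frac{r^l_j(\hat f)}{\hat f_j}\Big),\qquad (G_l)_{jj'}=\sum_{i\in S_l}\frac{g_iH_{ij}H_{ij'}}{(H\hat f)_i^2},\qquad \Gamma=V+\sum_lU_l.$$

We have $U_l\succeq G_l$, because
$$x^T(U_l-G_l)x=\sum_{i\in S_l}g_i\mathrm{Var}_{p_i(\hat f)}(x/\hat f).$$

Hold the voxels of $\mathcal Z$ at zero, and let $\lambda_l,c_l$ be the stored images of subset $l$. The linearization of (5) and (6) is

$$\Gamma\,\delta f=\sum_l\Big[(U_l-G_l)\,\delta\lambda_l+\frac{V-R}{L}\,\delta c_l\Big],$$

$$\delta\lambda_l\leftarrow\omega\,\delta f-\gamma\,\delta\lambda_l,\qquad \delta c_l\leftarrow\omega\,\delta f-\gamma\,\delta c_l .$$

Each pass multiplies $\delta c_l-\delta\lambda_l$ by $-\gamma$. The remaining eigenvalues are those of the sweep

$$x_l\leftarrow\omega\sum_nJ_nx_n-\gamma x_l,\qquad l=1,\dots,L, \tag{19}$$

where

$$W_l=\Gamma^{-1}(U_l+V/L),\qquad J_l=W_l-\Gamma^{-1/2}(G_l+R/L)\Gamma^{-1/2}.$$

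The subset at which the sweep starts does not affect its eigenvalues. These matrices satisfy

$$W_l\text{ is diagonal},\qquad \sum_lW_l=I,\qquad 0\preceq J_l\preceq W_l\preceq\bar wI. \tag{20}$$

Put $J=\sum_lJ_l$. Then $I-J=\Gamma^{-1/2}\nabla^2E(\hat f)\Gamma^{-1/2}$ on $\mathcal P$. This is positive definite, since a null vector would give a segment of minimizers. So $\mu=1-\|J\|>0$.

The Jacobian of the EM map (2) is block triangular. Its $\mathcal P$ block is similar to $J$, and its $\mathcal Z$ block is diagonal. Thus

$$\varrho_{\rm EM}=\max\Big\{1-\mu,\ \max_{j\in\mathcal Z}\frac{r_j(\hat f)}{D_j+(R\hat f)_j}\Big\}<1. \tag{21}$$

### B. The eigenvalues of one pass

**Lemma 3.** If (20) holds and $\mu>0$, every eigenvalue $z$ of the sweep (19) satisfies $|z|<1$ and
$$\mathcal T(|z|)\le\frac{\varepsilon+\bar w}{2\mu}+\frac3{2\varepsilon}.$$

*Proof.* Let $K$ be the block matrix with blocks $J_l^{1/2}J_n^{1/2}$. It is positive semidefinite, with $\|K\|=\|J\|$. Let $K_0$ be its block diagonal part and $K_-$ its strictly lower block triangular part. Put $X=I-K$ and $Y=(K_--K_-^T)/2$.

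In the variables $y_l=J_l^{1/2}x_l$, the sweep is

$$\mathcal M=I-P^{-1}X,\qquad P=\frac I\omega-K_-=\frac{\varepsilon I+K_0+X}2-Y. \tag{22}$$

It has the same characteristic polynomial as (19). This holds by similarity when the $J_l$ are invertible, and by continuity in general.

For any complex unit vector $y$, put $a_l=J_l^{1/2}y_l$ and

$$q=y^*Xy=1-\Big\|\sum_la_l\Big\|^2,\qquad d=y^*K_0y=\sum_l\|a_l\|^2,\qquad b=\mathrm{Im}\sum_{n<l}a_l^*a_n .$$

Then $y^*Yy=\mathrm ib$ and $\mu\le q\le1$. The key estimates are

$$d\le\bar w,\qquad b^2\le q/2. \tag{23}$$

To prove them, use $0\preceq J_l\preceq W_l$ to write $a_l=W_l\eta_l$. Then

$$\eta_l^*W_l\eta_l=\eta_l^*J_l^{1/2}y_l\le(\eta_l^*W_l\eta_l)^{1/2}\|y_l\|.$$

So $\sum_l\eta_l^*W_l\eta_l\le1$, which gives $d\le\bar w$.

Let $w_{lj}$ be the diagonal entries of $W_l$. For each $j$ they form a probability vector in $l$. The pairwise formula for a variance gives

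$$\sum_j\sum_{n<l}w_{lj}w_{nj}|\eta_{lj}-\eta_{nj}|^2=\sum_l\eta_l^*W_l\eta_l-\Big\|\sum_la_l\Big\|^2\le q .$$

Bounding a minimum by an average gives

$$\sum_j\sum_{n<l}w_{lj}w_{nj}\min(|\eta_{lj}|^2,|\eta_{nj}|^2)\le\frac12\sum_l\eta_l^*W_l\eta_l\le\frac12 .$$

Now $b=\sum_j\sum_{n<l}w_{lj}w_{nj}\,\mathrm{Im}(\bar\eta_{lj}\eta_{nj})$. For complex numbers, $|\mathrm{Im}(\bar\eta\eta')|\le\min(|\eta|,|\eta'|)\,|\eta-\eta'|$. The Cauchy–Schwarz inequality yields $b^2\le q/2$, proving (23).

If $\mathcal My=zy$, then $(1-z)\,y^*Py=q$. With $\theta=\varepsilon+d$, this reads

$$z=\frac{\theta-q-2\mathrm ib}{\theta+q-2\mathrm ib}.$$

Hence $|z|<1$, and (23) gives

$$\frac1{1-|z|^2}-\frac12=\frac\theta{4q}+\frac q{4\theta}+\frac{b^2}{\theta q}\le\frac{\varepsilon+\bar w}{4\mu}+\frac3{4\varepsilon}.$$

The lemma follows from (3) and $\mathcal T(|z|)=2\mathcal T(|z|^2)$. ∎

The order of the subsets enters only through $b$. Estimate (23) shows that $b$ is small on slow modes, whatever the order.

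### C. The upper bound

We prove Theorem 2(a). For $j\in\mathcal Z$, apply Lemma 2(b) with (15). By (21), the time constants of $f_j^t$ and $\lambda_j^t$ obey (7). The same is true of $c_j^t=\omega f_j^t-\gamma c_j^{t-L}$, because $\mathcal T(\gamma)\le1/\varepsilon$.

Let $x^k$ collect the errors on $\mathcal P$ of the stored images after $k$ passes. Let $\zeta_k$ be the largest modulus on $\mathcal Z$ of the images stored at any time during the next pass. The updates on $\mathcal P$ are smooth near $\hat f$, so

$$x^{k+1}=\mathcal Ax^k+O(\|x^k\|^2)+O(\zeta_k),$$

where $\mathcal A$ is the linearized pass.

Let $\varrho$ be the spectral radius of $\mathcal A$. By (3) and (21), $1/\mu\le T_{\rm EM}+1$. Lemma 3 and $\mathcal T(\gamma)\le1/\varepsilon$ then show that $\mathcal T(\varrho)$ obeys (7) with $C=5/2$.

We know that $x^k\to0$. For any $\varrho'>\varrho$, a norm adapted to $\mathcal A$ therefore gives $\|x^{k+1}\|\le\varrho'\|x^k\|+O(\zeta_k)$ for large $k$. Hence

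$$\limsup_k\|x^k\|^{1/k}\le\max\big(\varrho,\ \limsup_k\zeta_k^{1/k}\big).$$

The images in the next pass have error $O(\|x^k\|+\zeta_k)$, and (7) follows. If $\hat f>0$, Lemma 2 is not needed and $C=5/2$. ∎

### D. The lower bounds

We prove Theorem 2(b). The upper bound on $T_{\rm lin}$ was just shown. By (22), $(I-\mathcal M)^{-1}$ is similar to

$$\tfrac12I+\tfrac12X^{-1/2}(\varepsilon I+K_0)X^{-1/2}-X^{-1/2}YX^{-1/2}.$$

The last term is skew-symmetric. By (23), its norm is $\sup_y|b|/q\le(2\mu)^{-1/2}$.

For a top unit eigenvector of $K$ we have $q=\mu$ and $d\ge\|\sum_l a_l\|^2/L=(1-\mu)/L$. So the symmetric part has an eigenvalue at least $(\varepsilon+1/L)/(2\mu)$.

We use a theorem of Kahan [19]. If $A$ is an $n\times n$ Hermitian matrix and $A'$ is any $n\times n$ matrix, the eigenvalues of $A$ and $A+A'$ can be paired at distance at most $(\log_2n+2.038)\|A'\|$, in the spectral norm. Hence some eigenvalue $z$ of $\mathcal M$ satisfies

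$$\frac1{1-|z|}\ge\mathrm{Re}\frac1{1-z}\ge\frac{\varepsilon+1/L}{2\mu}-\frac{\log_2NL+2.038}{\sqrt{2\mu}} .$$

Since $\hat f>0$, we have $T_{\rm EM}\le1/\mu\le T_{\rm EM}+1$. With (3), this gives the first bound in (8).

The second bound is the usual determinant argument for SOR. We have $\det\mathcal M=\prod_l\det(\omega J_l-\gamma I)$. By (20), the spectral radius is therefore at least $\gamma-\omega\bar w\ge1-2(\varepsilon+\bar w)$. Now apply (3). ∎

## VII. COSEM IS NOT MONOTONIC

We return to the algorithms of [1], with the initialization given there. All complete data are first computed from $f^{\rm init}$, and the first sub-iteration also uses $f^{\rm init}$.

**Theorem 3.** For every $L\ge2$ there is a three-voxel problem with integer data, and a positive initial image, for which COSEM-ML has a larger objective after its second pass than after its first. The ratio of the two gaps $E-\min E$ can be arbitrarily large. The increase also occurs for COSEM-MAP when the prior weight is small enough.

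*Proof.* For $L=2$ and small $\eta>0$, take

$$H=\begin{pmatrix}1&1&0\\1&1&0\\1&0&\eta\\0&1&0\\0&0&1\end{pmatrix},\qquad g=\begin{pmatrix}1\\1\\1\\1\\0\end{pmatrix},\qquad f^{\rm init}=(3,2,\eta^{-2}),$$

with $S_1=\{1\}$ and $S_2=\{2,3,4,5\}$. Then $D=(3,3,1+\eta)$. The optimality conditions show that $\hat f=(2/3,2/3,0)$.

Bin 4 always assigns its count to voxel 2. The table gives the limits, as $\eta\to0$, of the other complete data and of $B=(D_jf_j)_j$ after each sub-iteration.

| Pass, subset | Bin 1 | Bin 2 | Bin 3 | $B$ |
|---|---|---|---|---|
| 1, 1 | (3/5, 2/5, 0) | (3/5, 2/5, 0) | (0, 0, 1) | (6/5, 9/5, 1) |
| 1, 2 | (3/5, 2/5, 0) | (2/5, 3/5, 0) | (1, 0, 0) | (2, 2, 0) |
| 2, 1 | (1/2, 1/2, 0) | (2/5, 3/5, 0) | (1, 0, 0) | (19/10, 21/10, 0) |
| 2, 2 | (1/2, 1/2, 0) | (19/40, 21/40, 0) | (1, 0, 0) | (79/40, 81/40, 0) |

The gap after the first pass tends to zero. The gap after the second tends to $\log(6400/6399)>0$. This proves the ML claims for $L=2$.

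For larger $L$, append subsets that each consist of a copy of bin 5. They change only $D_3$ and leave the table unchanged.

Finally, fix $\eta$. The first two passes of COSEM-MAP and their objective values tend to those of COSEM-ML as the prior weight tends to zero. So the strict increase persists. ∎

In the example, errors in the stored data of bins 1 and 2 cancel after the first pass. The second pass removes them at different rates, and the image moves away from the solution. Rescaling the columns of $H$ gives the same example with a uniform initial image.

## VIII. DISCUSSION

The saturation of COSEM comes from its E-step and is not forced by descent on the complete data objective. The slow time constant of COSEM is proportional to $1+1/L$, where the 1 reflects the age of the stored data. Reflection replaces that 1 by $\varepsilon$. Clipping keeps each step a descent step without extra projections.

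The fixed order matters. If subsets are drawn independently and uniformly in (19), the mean of $\sum_lJ_lx_l$ is multiplied by $I-(\omega/L)(I-J)$ at each sub-iteration. The speed-up on slow modes is then only about $\omega<2$.

Lemma 3 applies beyond emission tomography. For a smooth incremental majorization scheme at a nondegenerate interior minimizer, reflecting the surrogate centers gives the linearization (19). The matrices $W_l$ and $W_l-J_l$ are the normalized Hessians of the $l$th surrogate and the $l$th objective term. So the local bound holds whenever the surrogates are separable and the objective terms are convex near the solution. It also holds for incremental EM in a full exponential family whose block log-likelihoods are locally concave in the natural parameter. In that case the $W_l$ are multiples of the identity.

The results have limits. Theorem 2 is asymptotic. It does not show that the algorithm matches OSEM in the first few passes, when the clipping is likely to be active, and we have not run simulations. Beyond $L$ of order $\sqrt{T_{\rm EM}}$, the term $CL$ dominates and a smaller $\gamma$ than (4) gives a better bound. The best order in (7) is $\sqrt{T_{\rm EM}}$, which optimally tuned momentum [20] also attains on the linearized EM iteration. Here that order is reached by an ordered subsets descent method that converges from every positive image, including at solutions with zero voxels. A comparable bound valid from the first pass remains open.

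## APPENDIX

We prove Lemma 2. If $\alpha<1/2$, then $\lambda^t\le\frac23\max_{t-L\le s<t}\lambda^s$ for large $t$, because $e^{1/4}/2<2/3$. This gives (b) in that case.

Assume now that $\alpha\ge1/2$. All statements are for large $t$. Constants $C$ depend only on $\alpha$ and are absolute when $\alpha\le1$. Put

$$F^t=\sum_{s=t-L}^{t-1}\alpha_s\lambda^s,\qquad \ell^t=\log F^t,\qquad u^t=\log\lambda^t,\qquad d^t=\ell^t-u^{t-L}.$$

Then $u^t=\ell^t+\gamma[d^t]_\tau+o(1)$. In particular, $F^t/2\le\lambda^t\le2F^t$.

*Step 1: values within one pass are comparable.* We have $F^{t+1}\le(1+2\alpha_t)F^t$, so $F^{t'}\le e^{2\alpha}F^t$ for $t\le t'\le t+L$. In the other direction,

$$F^{t+L}\ge\frac14\sum_{s=t}^{t+L-1}\alpha_s\sum_{n=s-L}^{t-1}\alpha_nF^n\ge\frac{\alpha^2}8e^{-2\alpha}F^t,$$

and $F^{t'}\ge e^{-2\alpha}F^{t+L}$. Hence $|\ell^s-\ell^t|$ and $|u^s-\ell^t|$ are at most $C$ when $|s-t|\le L$.

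*Step 2: an energy for one voxel.* Let $\psi(x)=e^x-1-x$, and put

$$Q_t=\sum_{s=t-L}^{t-1}\alpha_s\psi(u^s-\ell^t),\qquad \mathcal E_t=Q_t+(1-\alpha)\ell^t.$$

The number $\ell^t$ minimizes $\sum_s\alpha_s\psi(u^s-\ell)+(1-\alpha)\ell$ over $\ell$. Therefore

$$\mathcal E_{t+1}\le\mathcal E_t-\alpha_t\delta^t+o(1),\qquad\text{where }\delta^t=\psi(-d^t)-\psi(\gamma[d^t]_\tau). \tag{24}$$

For $|x|\le\tau$, the formula $\psi(x)=x^2\int_0^1(1-s)e^{sx}ds$ gives $\psi(-\gamma x)\le\gamma^2e^{2\tau}\psi(x)\le\gamma\psi(x)$. Also $\psi(x)-\psi([x]_\tau)\ge\tau(x-\tau)_+$ for every $x$. Together these give

$$\delta^t\ge4\tau\,\psi(-d^t)+\gamma\tau\,(-d^t-\tau)_+. \tag{25}$$

*Step 3: the decrease controls $Q_t$.* From $F^{n+1}-F^n=\alpha_n(\lambda^n-\lambda^{n-L})$ and Step 1,

$$|\ell^{n+1}-\ell^n|\le C\alpha_n|d^n|+o(1).$$

For $t-L\le s<t$, write $u^s-\ell^t=-d^{s+L}+(\ell^{s+L}-\ell^t)$. On the bounded range given by Step 1, $\psi(x)$ is comparable to $x^2$. The Cauchy–Schwarz inequality and (25) give

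$$Q_t\le C\sum_{n=t}^{t+L-1}\alpha_n(d^n)^2+o(1)\le\frac C\tau\sum_{n=t}^{t+L-1}\alpha_n\delta^n+o(1). \tag{26}$$

*Step 4: proof of (a).* Put $w_s=\alpha_s/\alpha$ and $\bar u^t=\sum_{s=t-L}^{t-1}w_su^s$. By the definition of $\ell^t$,

$$Q_t=1-\alpha+\alpha(\ell^t-\bar u^t). \tag{27}$$

Jensen's inequality gives $\ell^t-\bar u^t\ge\log\alpha$. For $\alpha>1$ we thus have $Q_t\ge1-\alpha+\alpha\log\alpha>0$. By (24) and (26), $\mathcal E_t$ eventually falls by a fixed amount in every pass. Since $\mathcal E_t\ge(1-\alpha)\ell^t$, it follows that $\ell^t\to\infty$.

*Step 5: proof of (b).* Let $\alpha<1$. Apply (13) to $u$, and use (25), (27) and $1-1/\alpha\le\log\alpha$:

$$\begin{aligned}\Lambda_{t+1}[u]-\Lambda_t[u]&=w_t\Big(\omega(\ell^t-\bar u^t)+\gamma\big([d^t]_\tau-d^t\big)\Big)+o(1)\\&\le w_t\Big(\omega\log\alpha+\frac{\omega Q_t}\alpha+\frac{\delta^t}\tau\Big)+o(1).\end{aligned}$$

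By Step 1 and (14), $\Lambda_t[u]=m\ell^t+O(1)$. Sum over $k$ passes, and use (26) and then (24):

$$\begin{aligned}m\,\ell^{kL}&\le\omega k\log\alpha+\frac C\tau\sum_{t<kL}\alpha_t\delta^t+o(k)\\&\le\omega k\log\alpha-\frac C\tau(1-\alpha)\,\ell^{kL}+o(k).\end{aligned}$$

Hence $F^{kL}$ decays geometrically. By Step 1, the time constants of $f^t$ and $\lambda^t$ are at most

$$\frac{m+C(1-\alpha)/\tau}{\omega\log(1/\alpha)}\le\frac12\Big(\varepsilon+\sum_{s=1}^Lw_s^2\Big)\mathcal T(\alpha)+\frac C\tau .$$

Since $\sum_sw_s^2\le\max_sw_s$ and $\tau\ge\varepsilon/4$, this proves (b). ∎
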